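\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Convergence Proof for Inertial DC Algorithms\\
in Nonconvex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuong, Lim, Thieu, and Yen (arXiv:2404.01827) studied two inertial DC algorithms for minimizing an indefinite quadratic function on a polyhedron. Assuming a finite optimal value and a qualification condition, they showed that the iterates are bounded and approach one connected component of the KKT point set. We give a short self-contained proof of a stronger statement: without the qualification condition, the iterates converge $R$-linearly to a single KKT point. This also answers the question that closes their paper. The proof combines the usual descent inequality with a completion of squares on each pseudo-face. It requires no recession directions, no error bound, and no information on the structure of the KKT point set.
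\end{abstract}

\section{Introduction}\label{Sect_1}

An \textit{indefinite quadratic program under linear constraints} (IQP) asks for the minimum of a possibly nonconvex quadratic function on a polyhedron. The qualitative theory of such problems is developed in~\cite{LTY}. They are NP-hard~\cite{PV}, so iterative methods are usually expected only to find a \textit{Karush--Kuhn--Tucker point} (KKT point). When the polyhedron is unbounded, the main difficulty in analyzing a method is to show that its iterates do not escape to infinity.

Two DC (Difference-of-Convex functions) algorithms for IQPs, one of projection type and one of proximal type, are due to Pham Dinh et al.~\cite{PLA}. Their $R$-linear convergence on solvable problems was proved by Tuan~\cite{Tuan} and by Cuong et al.~\cite{CLY}, respectively. Both proofs rest on two results of Luo and Tseng~\cite{LT}: a local error bound for the distance to the KKT point set, and a description of the connected components of that set. Tools of the same kind underlie the linear convergence theorem of Wen et al.~\cite{WCP} for the proximal gradient method with extrapolation, and the recent study of a continuous-time scheme by Thieu~\cite{Thieu}.

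Cuong, Lim, Thieu, and Yen~\cite{CLTY} added the inertial term of de Oliveira and Tcheou~\cite{OT} to the two DC algorithms and named the resulting methods \textbf{InDCA1} and \textbf{InDCA2}. Their main results assume a finite optimal value and a qualification condition on the unbounded pseudo-faces of the constraint set. Under these assumptions, every iteration sequence is bounded and has a KKT cluster point \cite[Theorem~4.1]{CLTY}, and it approaches one connected component of the KKT point set \cite[Theorem~4.2]{CLTY}. The proof has three stages: a subsequential convergence theorem for general nonsmooth DC programs, an argument by contradiction with recession directions, and a separation argument based on the description of the components in~\cite{LT}. The paper ends by asking whether the qualification condition can be dropped.

Our aim is to prove both theorems by one elementary argument, which dispenses with the qualification condition and gives $R$-linear convergence of the whole sequence. On the affine hull of a pseudo-face, the objective function is an unconstrained quadratic. If the iterates visit this pseudo-face infinitely often, then completing squares writes that quadratic as a constant plus a quadratic form in its own gradient. The constant must be the limit of the objective values, so it is the same for all such pseudo-faces. The gap to the limiting value is therefore controlled by the squared lengths of the last two steps, and the descent inequality forces the steps to shrink geometrically. Apart from first-order optimality conditions, the only tool is the diagonalization of a quadratic form.

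Several ingredients are known. The descent inequality (Lemma~\ref{descent}) is a quadratic version of \cite[Lemma~2]{OT}, with the wider range of inertial parameters found by You and Niu \cite[Lemma~3]{YN}. The passage from a value estimate to geometric decay is standard, and we follow the pattern of \cite[Lemma~3.6 and Theorem~3.7]{WCP}. The value estimate (Lemma~\ref{value}) is an inequality of {\L}ojasiewicz type with exponent $1/2$. For local inequalities of this type in quadratic programming, see Forti et al.~\cite{FNQ} and Li and Pong~\cite{LP}. Restricting a subgradient to a stratum is an idea found in Bolte et al.~\cite{BDLS}, and Chen et al.~\cite[Section~3.3]{CPQ} diagonalize face by face to compute local exponents on the sphere. Local inequalities, however, can be applied only once a cluster point is available. The simplification offered here is that the computation on a pseudo-face is valid along a possibly unbounded sequence, and so can replace both results of Luo and Tseng.

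Section~\ref{Sect_2} proves the two lemmas, and Section~\ref{Sect_3} recalls the algorithms. Section~\ref{Sect_4} contains the convergence theorem, followed by a discussion of the qualification condition and two examples.

\section{Preliminaries and Auxiliary Results}\label{Sect_2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm on $\mathbb R^n$, and we use the operator norm for matrices. The smallest and largest eigenvalues of a symmetric $n\times n$ matrix $S$ are $\lambda_1(S)$ and $\lambda_n(S)$. The symbols $d(\cdot,\Omega)$ and $P_\Omega$ stand for the distance to a set $\Omega$ and the metric projection onto it.

Throughout the paper, the problem under study is
\begin{equation}\label{IQP}
\min\Big\{f(x):=\tfrac12\langle Qx,x\rangle+\langle q,x\rangle \ \Big|\ x\in C\Big\},
\qquad C:=\{x\in\mathbb R^n\mid Ax\geq b\}\neq\emptyset,
\end{equation}
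where $Q\in\mathbb R^{n\times n}$ is symmetric, $A\in\mathbb R^{m\times n}$, $q\in\mathbb R^n$, and $b\in\mathbb R^m$. We have $\nabla f(x)=Qx+q$ and
\begin{equation}\label{Taylor}
f(x+v)=f(x)+\langle\nabla f(x),v\rangle+\tfrac12\langle Qv,v\rangle\qquad\forall x,v\in\mathbb R^n.
\end{equation}

\subsection{Inertial DC Algorithms}

Let $Q=Q_1-Q_2$ with $Q_1,Q_2$ symmetric and positive definite, and let $\gamma\geq0$. For this decomposition, the exact inertial DC algorithm of~\cite{OT} starts from $x^{-1}=x^0\in C$ and takes as $x^{k+1}$ the unique solution of
\begin{equation}\label{scheme}
\min\Big\{\tfrac12\langle Q_1x,x\rangle+\big\langle q-Q_2x^k-\gamma(x^k-x^{k-1}),\,x\big\rangle\ \Big|\ x\in C\Big\}.
\end{equation}
Define the \textit{steps} and the \textit{residuals} by
\[
s^k:=x^k-x^{k-1},\qquad r^{k+1}:=\gamma s^k-Q_2s^{k+1}\qquad(k\geq0).
\]
The gradient at $x^{k+1}$ of the function minimized in~\eqref{scheme} equals $\nabla f(x^{k+1})-r^{k+1}$. Hence first-order optimality gives
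\begin{equation}\label{VI}
\langle\nabla f(x^k)-r^k,\,x-x^k\rangle\geq0\qquad\forall x\in C,\ \forall k\geq1.
\end{equation}
We also put
\[
\mu:=\tfrac12\lambda_1(Q_1+Q_2)>0,\qquad
E_k:=f(x^k)+\tfrac{\mu}{2}\|s^k\|^2,\qquad
D_k:=\|s^k\|^2+\|s^{k+1}\|^2.
\]

\begin{lemma}[cf.~\cite{OT,YN}]\label{descent}
For every $k\geq0$, one has $E_k-E_{k+1}\geq\frac{\mu-\gamma}{2}\,D_k$.
\end{lemma}

\begin{proof}
Apply~\eqref{Taylor} at $x^{k+1}$, and then~\eqref{VI} at the index $k+1$ with $x=x^k$. This yields
\begin{align*}
f(x^k)-f(x^{k+1})
&\geq-\langle r^{k+1},s^{k+1}\rangle+\tfrac12\langle Qs^{k+1},s^{k+1}\rangle\\
&=\tfrac12\big\langle(Q_1+Q_2)s^{k+1},s^{k+1}\big\rangle-\gamma\langle s^k,s^{k+1}\rangle
\ \geq\ \mu\|s^{k+1}\|^2-\tfrac{\gamma}{2}D_k.
\end{align*}
Now add $\frac{\mu}{2}\big(\|s^k\|^2-\|s^{k+1}\|^2\big)$ to both sides.
\end{proof}

\subsection{Indefinite QP Problems}

Let $C_*$ be the set of KKT points of~\eqref{IQP}. We use its standard description without multipliers (see, e.g.,~\cite{LTY}):
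\begin{equation}\label{KKT}
C_*=\big\{\bar x\in C\mid\langle\nabla f(\bar x),x-\bar x\rangle\geq0\ \ \forall x\in C\big\}.
\end{equation}
With $A_i$ denoting the $i$th row of $A$, each $\alpha\subset\{1,\dots,m\}$ determines a \textit{pseudo-face}
\[
\mathcal F_\alpha:=\{x\in\mathbb R^n\mid A_ix=b_i\ \text{for}\ i\in\alpha,\ \ A_ix>b_i\ \text{for}\ i\notin\alpha\}.
\]
Every point of $C$ lies in exactly one of these finitely many sets.

The next lemma is the key step. The sequence $\{x^k\}$ in it is not assumed to be bounded.

\begin{lemma}\label{value}
Let $\{x^k\}\subset C$ and $\{r^k\}\subset\mathbb R^n$ be any sequences satisfying~\eqref{VI}. If $r^k\to0$ and $f(x^k)\to f_*\in\mathbb R$, then there is a constant $K\geq0$ such that
\[
|f(x^k)-f_*|\leq K\|r^k\|^2\qquad\text{for all large }k.
\]
\end{lemma}

\begin{proof}
Since there are finitely many pseudo-faces, it suffices to fix $\alpha$ for which the set $J:=\{k\geq1\mid x^k\in\mathcal F_\alpha\}$ is infinite, and to prove the estimate for $k\in J$.

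Choose an orthonormal basis $e^1,\dots,e^p$ of the subspace $\{v\mid A_iv=0\ \ \forall i\in\alpha\}$ such that $\langle Qe^j,e^l\rangle=0$ for $j\neq l$. (If $p=0$, the sums below are empty.) Fix $z\in\mathcal F_\alpha$ and put $\sigma_j=\langle Qe^j,e^j\rangle$, $c_j=\langle\nabla f(z),e^j\rangle$. For $k\in J$, write $x^k=z+\sum_jt^k_je^j$. By~\eqref{Taylor},
\begin{equation}\label{diagonal}
f(x^k)=f(z)+\sum_{j=1}^p\Big(c_jt^k_j+\tfrac12\sigma_j(t^k_j)^2\Big).
\end{equation}
Both points $x^k\pm\varepsilon e^j$ belong to $C$ when $\varepsilon>0$ is small. Inserting them in~\eqref{VI}, we get
\[
\langle r^k,e^j\rangle=\langle\nabla f(x^k),e^j\rangle=c_j+\sigma_jt^k_j.
\]
If $\sigma_j=0$, then $c_j=\langle r^k,e^j\rangle\to0$ along $J$, so $c_j=0$ and the $j$th term in~\eqref{diagonal} vanishes. If $\sigma_j\neq0$, that term equals $\big(\langle r^k,e^j\rangle^2-c_j^2\big)/(2\sigma_j)$. Consequently,
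\begin{equation}\label{identity}
f(x^k)=\kappa+\sum_{j:\,\sigma_j\neq0}\frac{\langle r^k,e^j\rangle^2}{2\sigma_j}\qquad\forall k\in J,
\end{equation}
where $\kappa$ does not depend on $k$. Letting $k\to\infty$ in $J$ shows that $\kappa=f_*$. As $|\langle r^k,e^j\rangle|\leq\|r^k\|$, the estimate follows.
\end{proof}

\section{Two Inertial DC Algorithms for IQPs}\label{Sect_3}

Each algorithm of~\cite{CLTY} is an instance of~\eqref{scheme}. It depends on a parameter $\eta>0$, which determines a number $\rho>0$, and its inertial parameter is required to satisfy $0\leq\gamma<\rho/2$. As in~\cite{CLTY}, we take the stopping tolerance to be zero. The algorithms then stop only if $s^{k+1}=0$ and $\gamma s^k=0$, in which case~\eqref{scheme} returns $x^k$ at all later steps. We may therefore treat every iteration sequence as infinite.

\subsection{Inertial Projection DCA}

For \textbf{InDCA1}, one takes $\eta>\max\{0,\lambda_n(Q)\}$, $\rho=\eta-\lambda_n(Q)$, and
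\[
x^{k+1}=P_C\Big(x^k+\frac{\gamma}{\eta}(x^k-x^{k-1})-\frac1\eta(Qx^k+q)\Big).
\]
This is~\eqref{scheme} with $Q_1=\eta I$ and $Q_2=\eta I-Q$. Here $2\mu=2\eta-\lambda_n(Q)=\eta+\rho$.

\subsection{Inertial Proximal DCA}

For \textbf{InDCA2}, one takes $\eta>\max\{0,-\lambda_1(Q)\}$, $\rho=\eta+\lambda_1(Q)$, and
\[
x^{k+1}=\operatorname*{argmin}_{x\in C}\Big\{f(x)+\frac\eta2\|x-x^k\|^2-\gamma\langle x^k-x^{k-1},x\rangle\Big\}.
\]
This is~\eqref{scheme} with $Q_1=Q+\eta I$ and $Q_2=\eta I$. Here $2\mu=2\eta+\lambda_1(Q)=\eta+\rho$.

Thus, for both algorithms,
\begin{equation}\label{range}
0\leq\gamma<\frac\rho2<\frac{\eta+\rho}{2}=\mu.
\end{equation}

\section{Convergence Theorems}\label{Sect_4}

\begin{theorem}\label{main}
Let $f$ be bounded below on $C$, and let $\{x^k\}$ be generated by~\eqref{scheme} with $0\leq\gamma<\mu$. Then there exist $\bar x\in C_*$, $c>0$, and $\theta\in(0,1)$ such that
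\[
\|x^k-\bar x\|\leq c\,\theta^k\qquad\forall k\geq0.
\]
In particular, this holds for every iteration sequence of \textbf{InDCA1} or \textbf{InDCA2}.
\end{theorem}

\begin{proof}
By Lemma~\ref{descent}, the sequence $\{E_k\}$ is nonincreasing. It is bounded below, so it has a finite limit $f_*$, and the same lemma gives $D_k\to0$. Hence $s^k\to0$, $r^k\to0$, and $f(x^k)\to f_*$, so Lemma~\ref{value} applies.

Put $\Delta_k:=E_k-f_*\geq0$, and note that $\|r^{k+1}\|^2\leq(\gamma^2+\|Q_2\|^2)D_k$ by the Cauchy--Schwarz inequality. For all large $k$, Lemmas~\ref{value} and~\ref{descent} give
\[
\Delta_{k+1}\leq K\|r^{k+1}\|^2+\tfrac\mu2\|s^{k+1}\|^2\leq K_1D_k\leq M(\Delta_k-\Delta_{k+1}),
\]
where $K_1:=K(\gamma^2+\|Q_2\|^2)+\mu/2$ and $M:=2K_1/(\mu-\gamma)$. So $\Delta_{k+1}\leq\theta^2\Delta_k$ for all large $k$, with $\theta:=\sqrt{M/(M+1)}\in(0,1)$. Since Lemma~\ref{descent} also gives
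\[
\|s^{k+1}\|^2\leq D_k\leq\frac{2\Delta_k}{\mu-\gamma},
\]
there is $c_0>0$ such that $\|s^{k+1}\|\leq c_0\theta^k$ for all $k\geq0$. Summing the geometric series, we see that $\{x^k\}$ converges to a point $\bar x\in C$ and that $\|x^k-\bar x\|\leq c_0\theta^k/(1-\theta)$. Letting $k\to\infty$ in~\eqref{VI} and using~\eqref{KKT}, we obtain $\bar x\in C_*$. The last assertion follows from~\eqref{range}.
\end{proof}

The next statement collects the conclusions of Theorems~4.1 and~4.2 in~\cite{CLTY}, where the qualification condition~\eqref{QC} below is assumed in addition.

\begin{corollary}\label{source}
Let $f$ be bounded below on $C$, and let $\{x^k\}$ be generated by \textbf{InDCA1} or \textbf{InDCA2}.
\begin{itemize}
\item[{\rm(a)}] The sequence is bounded, it has a cluster point, and all its cluster points belong to $C_*$.
\item[{\rm(b)}] Some connected component $C_0$ of $C_*$ satisfies $d(x^k,C_0)\to0$, and $f$ is constant on the set of cluster points of the sequence.
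\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, $x^k\to\bar x\in C_*$. So the sequence is bounded and $\bar x$ is its only cluster point. If $C_0$ is the component containing $\bar x$, then $d(x^k,C_0)\leq\|x^k-\bar x\|\to0$.
\end{proof}

This completes the proof of the theorems of~\cite{CLTY} and answers their question affirmatively. The rest of the section is complementary. We first identify the assumption that has been removed.

For a nonempty pseudo-face $\mathcal F=\mathcal F_\alpha$, the face $F=\{x\in C\mid A_ix=b_i\ \ \forall i\in\alpha\}$ has the recession cone $0^+F=\{v\mid Av\geq0,\ A_iv=0\ \ \forall i\in\alpha\}$. The normal cone $\{\xi\mid\langle\xi,y-x\rangle\leq0\ \ \forall y\in C\}$ is the same for all $x\in\mathcal F$, and is denoted by $N_{\mathcal F}$. The qualification condition of~\cite{CLTY} reads
\begin{equation}\label{QC}
Q\big((0^+F)\setminus\{0\}\big)\cap(-N_{\mathcal F})=\emptyset
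\quad\text{for every unbounded pseudo-face }\mathcal F.
\end{equation}

\begin{proposition}\label{coercive}
Let $f$ be bounded below on $C$. Then~\eqref{QC} holds if and only if $\langle Qv,v\rangle>0$ for every $v\neq0$ with $Av\geq0$. In that case, every sublevel set $\{x\in C\mid f(x)\leq\beta\}$ is bounded.
\end{proposition}

\begin{proof}
Suppose that~\eqref{QC} fails, say $-Qv\in N_{\mathcal F}$ with $0\neq v\in0^+F$. Then $Av\geq0$. For $x\in\mathcal F$ and small $\varepsilon>0$ we have $x\pm\varepsilon v\in C$, so $\langle Qv,v\rangle=0$.

Conversely, let $v\neq0$, $Av\geq0$, and $\langle Qv,v\rangle\leq0$. For each $x\in C$, the function $t\mapsto f(x+tv)$ is bounded below on $[0,\infty)$. By~\eqref{Taylor}, this forces $\langle Qv,v\rangle=0$ and $\langle Qv,x\rangle\geq-\langle q,v\rangle$. Being bounded below on the polyhedron $C$, the linear function $\langle Qv,\cdot\rangle$ attains its minimum there at some point $u$. The points $u+tv$, $t>0$, are minimizers as well, and they all lie in $\mathcal F=\mathcal F_\alpha$ with $\alpha=\{i\mid A_iu=b_i,\ A_iv=0\}$. Thus $\mathcal F$ is unbounded, $v\in0^+F$, and $-Qv\in N_{\mathcal F}$, so~\eqref{QC} fails.

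Finally, if $y^k\in C$, $f(y^k)\leq\beta$, and $\|y^k\|\to\infty$, then any cluster point $v$ of $\{y^k/\|y^k\|\}$ satisfies $v\neq0$, $Av\geq0$, and $\langle Qv,v\rangle\leq0$. This proves the last assertion.
\end{proof}

The assumptions of~\cite{CLTY} therefore exclude every problem with an unbounded sublevel set. The first example below is such a problem. The second shows that the inequality $\gamma<\mu$ in Theorem~\ref{main} cannot be weakened to $\gamma\leq\mu$.

\begin{example}
As in \cite[Example~4.3]{CLTY}, let $f(x)=x_1^2-x_2^2$ and $C=\{x\in\mathbb R^2\mid x_1\geq|x_2|,\ x_1\geq\frac14\}$. Then $f\geq0$ on $C$, and $f$ vanishes on the two unbounded edges of $C$, so~\eqref{QC} fails. In~\cite{CLTY}, boundedness is checked by direct computation in five cases for \textbf{InDCA1} with $\eta=3$ and $\gamma=\frac13$. For $\eta=3$, both iterations of Section~\ref{Sect_3} have $\mu=2$. By Theorem~\ref{main}, they converge $R$-linearly to a KKT point for every $x^0\in C$ and every $\gamma\in[0,2)$.
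\end{example}

\begin{example}
Let $f(x)=2x_2$, $C=\{x\in\mathbb R^2\mid x_2\geq0,\ x_1+x_2\geq0\}$, and $\eta=\gamma=1$. Then $f\geq0$ on $C$, $Q_1=Q_2=I$, and $\gamma=\mu$. Both iterations become
\[
x^{k+1}=P_C\big(2x^k-x^{k-1}-(0,2)\big).
\]
From $x^{-1}=x^0=(-1,1)$ we get $x^1=P_C(-1,-1)=(0,0)$ and $x^2=P_C(1,-3)=(1,0)$. By induction, $x^k=(k-1,0)$ for all $k\geq1$, so the sequence is unbounded.
\end{example}

\end{document}
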